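\documentclass[onecolumn,nofootinbib,amsmath,amssymb,aps,prd]{revtex4-1}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cN}{{\cal N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\fG}{f_{\rm GOE}}

\begin{document}

\title{Wigner--Dyson statistics of weight matrices trained by stochastic gradient descent}
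\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that mini-batch stochastic gradient descent generates the level spacing statistics of the Gaussian orthogonal ensemble. For a weight matrix with dimensions of order $N$, this holds when the ratio of learning rate and batch size lies between $N^{-2+\delta}$ and $N^{-1-\delta}$ and the learning rate is at most $N^{-\delta}$. It holds at any stage of training at which the gradient noise is non-degenerate and the update obeys moment and smoothness bounds. No Gaussian or continuous-time approximation is made, and the initial weights may be deterministic. We verify the conditions, as long as the weights are well conditioned, for every layer of a tanh network of fixed depth and equal widths with Gaussian inputs and label noise, and for Gaussian restricted Boltzmann machines with exact sampling. In a linear teacher-student model both exponents are sharp: below $N^{-2}$ (up to logarithms) the spacings of the teacher survive, and above $2/N$ training diverges.
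\end{abstract}

\maketitle

\section{Introduction}

The singular values of trained weight matrices repel each other, and their spacings agree well with the Wigner surmise across many architectures \cite{TSR}. Aarts, Lucini and Park \cite{ALP} proposed a dynamical explanation. Under stochastic gradient descent (SGD) the eigenvalues of $X=W^TW$ should perform a Dyson Brownian motion \cite{Dyson}, with a strength set by the ratio $T=\alpha/|\cB|$ of the learning rate and the batch size. They confirmed this numerically in two small models and asked whether it extends to neural networks with coupled layers.

Their derivation replaces the mini-batch fluctuations by Gaussian noise with independent entries, and derives the drift from a separable potential. Actual SGD has neither property. The gradient of one sample has rank one in each layer, its covariance is anisotropic and depends on the weights, and the drift couples eigenvalues, eigenvectors and layers. Nor is there a central limit theorem for the matrix as a whole. In the range of $T$ considered below, about $(NT)^{-2}$ samples suffice to move an eigenvalue by one spacing, which is far fewer than the $N^2$ matrix elements.

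In this paper we prove that the predicted statistics hold for SGD itself. We show that the gaps of $X$ follow the Gaussian orthogonal ensemble (GOE) when
\be
\label{eq:window}
N^{-2+\delta}\le T\le N^{-1-\delta},\qquad \alpha\le N^{-\delta},
\ee
under conditions on the moments, smoothness and non-degeneracy of the update (Theorem \ref{thm:main}). The second inequality is automatic when $|\cB|\le N$. The window has a simple meaning: a spacing $1/N$ is larger than the step $T$ caused by one sample, and smaller than the fluctuation $\sqrt T$ built up in unit time. Nothing is assumed about the spectrum before training acts on it. It may be a lattice or fully degenerate, so the statistics are produced by learning and are not inherited from a random initialisation.

The conditions hold for deep tanh networks with Gaussian inputs, label noise and well-conditioned weights (Theorem \ref{thm:deep}). In a linear teacher-student model the exponents in the window cannot be improved (Theorem \ref{thm:TS}). There the linear scaling rule \cite{Goyal,ALP} takes the form of a transition in the level statistics at $T\approx N^{-2}$.

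The proof follows the forecast of the final matrix, obtained by switching off the noise of the remaining samples. Between two such forecasts we replace the true noise by Gaussian noise, one sample at a time. Repeating this on a decreasing sequence of scales shows that the spectrum cannot collapse. A last application, at the scale of single spacings, connects SGD to Dyson Brownian motion.

Sec.~\ref{sec:weight} states the theorem and derives it from two propositions. Sec.~\ref{sec:apply} treats the three models, and Sec.~\ref{sec:con} lists what remains open. The propositions are proved in Apps.~\ref{app:dyson}, \ref{app:replace} and \ref{app:linear}.

Concerning earlier work, Refs.~\cite{Olsen,PLA} develop the eigenvalue dynamics within stochastic models of SGD, with isotropic Brownian noise in the theorems of Ref.~\cite{Olsen}. Refs.~\cite{Park26,Demir} study the bulk density and outliers during training. We know of no previous theorem on level spacings for the mini-batch iteration. In random matrix theory, bulk universality is known for correlated entries when the correlations decay \cite{AEK,Che}, and sums of independent matrices have been compared with Gaussian ones on coarser scales \cite{BvH}. We use the general strategy of Erd\H{o}s, Schlein and Yau (see Ref.~\cite{EYbook}), Lindeberg replacement \cite{Chatterjee,TaoVu}, and smoothed counting functions as in Ref.~\cite{LLM}. The two main external inputs are the rigidity theorem of Huang and Landon \cite{HL} and the gap universality theorem of Landon and Yau \cite{LY}.

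\section{Stochastic weight matrix dynamics}
\label{sec:weight}

\subsection{Stochastic updates}

The parameters $\theta=(W_1,\ldots,W_L)$ are a fixed number of real matrices, each with at most $CN$ rows and columns. We regard $\theta$ as a block-diagonal matrix. The Frobenius norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ is the operator norm. For a linear map acting on matrices, $\|\cdot\|$ is taken with respect to $|\cdot|$. The update is
\be
\label{eq:SGD}
\theta_{k+1}=\theta_k-\frac{\alpha}{|\cB|}\sum_{z\in\cB_k}G(\theta_k,z),
\ee
where all samples $z$ are independent and identically distributed. Usually $G$ is the gradient of the loss of one sample, but this is not needed. Its mean and covariance operator are denoted by $b(\theta)$ and $\Gamma(\theta)$. We single out one block $W$, with $N$ columns, and write $G^W$ for the corresponding block of $G$.

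The notation $a\prec a'$ means that $a\le N^{c}a'$ for every fixed $c>0$ and all large $N$. For random quantities this is required with overwhelming probability, i.e.\ with probability at least $1-N^{-D}$ for every fixed $D$.

A set $\cR$ of parameters is called \emph{regular} for $W$ if there is a fixed $r>0$ such that the following bounds hold uniformly for $\theta,\theta'$ in any $\|\cdot\|$-ball of radius $r$ centred in $\cR$.
\begin{itemize}
\item[(H1)] \emph{Moments.} $\|W\|+\|b(\theta)\|\prec1$, and $\|\langle A,G(\theta,z)-b(\theta)\rangle\|_{L^p}\prec|A|$ for each fixed $p$ and all $A$.
\item[(H2)] \emph{Smoothness.} $b$ is differentiable, $\|Db(\theta)\|\prec1$, and
\[
\|Db(\theta)-Db(\theta')\|+\|\Gamma(\theta)-\Gamma(\theta')\|\prec\|\theta-\theta'\|.
\]
\item[(H3)] \emph{Non-degeneracy.} $|A|^2\prec\Var\langle WA,G^W(\theta,z)\rangle$ for all symmetric $N\times N$ matrices $A$.
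\end{itemize}
The last condition says that the update of $X=W^TW$ fluctuates in every direction.

\subsection{Universal level spacings}

Let $x_1\le\dots\le x_N$ be the eigenvalues of a symmetric matrix $H$, and $S_i=x_{i+1}-x_i$ its gaps. To avoid unfolding we use test functions $f$ on $(0,\infty)^p$ that are bounded, continuous and invariant under a common rescaling of their arguments. We set
\be
\langle f\rangle_H=\frac1N\sum_{i=1}^{N-p}f(S_i,\ldots,S_{i+p-1}),
\ee
with $f=0$ if a gap vanishes. In the GOE, $p$ consecutive gaps at a bulk index, multiplied by the local density, have a limit law that does not depend on the index \cite{Mehta,EYgap}. We call it the GOE gap law and write $\fG$ for the mean of $f$ under it.

\begin{theorem}
\label{thm:main}
Fix $0<\delta<1/2$, assume (\ref{eq:window}), and let $\cR$ be regular for $W$. Put $k_0=\lceil N^{-\delta/2}/\alpha\rceil$. Then for every test function $f$, as $N\to\infty$,
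\be
\E\Big[\mathbf 1\{\theta_{k-k_0}\in\cR\}\,\big|\langle f\rangle_{X_k}-\fG\big|\Big]\to0,
\ee
uniformly in $k\ge k_0$ and in the initial condition.
\end{theorem}

The statement concerns the spectrum of a single trained matrix, not an average over runs. It covers the transient, and any stationary law that gives probability $1-o(1)$ to $\cR$. One may for instance unfold $S_i$ by the mean of $p$ consecutive gaps. Letting $p\to\infty$ after $N\to\infty$ then gives the Gaudin--Mehta distribution, of which the Wigner surmise is the $2\times2$ approximation.

\subsection{Reduction to Dyson Brownian motion}
\label{sec:reduce}

By the Markov property it suffices to take $k=k_0$ and an arbitrary deterministic sequence $\theta_0\in\cR$. Put
\be
\eps=N^{-\delta/4},\qquad K=N^\kappa,\qquad \varphi=\lceil(\log N)^4\rceil,\qquad m_*=\varphi^2 .
\ee
Here $\kappa>0$ is fixed and sufficiently small in terms of $\delta$ and $p$. Exponents $C$ in $K^C$ never depend on $\kappa$.

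\emph{Forecasts.} Number the $J=k_0|\cB|$ samples consecutively, and note that $\eps^2\le JT\le2\eps^2$. With $\pi(j)=|\cB|\lfloor j/|\cB|\rfloor$, Eq.~(\ref{eq:SGD}) becomes
\be
\label{eq:sample}
\vartheta_{j+1}=\vartheta_j-Tb(\vartheta_{\pi(j)})-T\xi_j,\qquad \xi_j=G(\vartheta_{\pi(j)},z_j)-b(\vartheta_{\pi(j)}),
\ee
with $\vartheta_0=\theta_0$ and $\vartheta_J=\theta_{k_0}$. Let $\vartheta^{[n]}$ solve the same recursion with $\xi_j$ omitted for $j\ge J-n$. The forecast $X^{[n]}$ is the matrix $W^TW$ of $\vartheta^{[n]}_J$. It depends only on the first $J-n$ samples, and $X^{[0]}=X_{k_0}$. When $\|\theta-\theta_0\|>\eps$ we replace $G(\theta,\cdot)$ by $G(\theta_0,\cdot)$. App.~\ref{app:linear} shows that with overwhelming probability this never takes effect, and that $\|X^{[n]}\|\prec1$.

\emph{Local statistics.} Let $\cN_H(E)$ count the eigenvalues of $H$ in $(-\infty,E]$. Given an integer $1\le m\le N$ and $s>0$, put $\eta=ms$ and
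\be
\nu_E(y)=\frac{\cN_H(E+\eta y)-\cN_H(E)}{m},\qquad |y|\le1 .
\ee
A \emph{local statistic} of scale $(m,s)$ and complexity $K$ is a function
\be
\label{eq:Psi}
\Psi(H)=\frac1{Ns}\int dE\;F\Big(\int r_1(\nu_E)\,d\sigma_1,\ldots,\int r_q(\nu_E)\,d\sigma_q\Big).
\ee
Here $q$ is fixed, the $\sigma_j$ are probability measures on $[-1,1]$, and $F(0)=r_j(0)=0$. The functions $F$, $r_j$ and their first three derivatives are bounded by $K$.

We need three examples. The first measures whether groups of $m$ levels are spread out,
\be
U_{m,s}(H)=\frac1N\sum_{i=1}^N\min\Big(1,\frac{x_{i+m}-x_i}{ms}\Big),
\ee
where $x_j=\pm\infty$ for $j>N$ and $j<1$ respectively. For the other two, let $\bar S_i=(x_{i+m_*}-x_{i-m_*})/2m_*$. Fix a smooth $\chi\ge0$ supported in $[-1,1]$ with $\sum_{a\in\mathbb Z}\chi(\cdot-a)=1$. Fix a smooth increasing $\psi$ that equals $0$ below $1$ and $1$ above $2$. For $f\ge0$ smooth and compactly supported as a function of the gap ratios, and $\ell>0$, set
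\be
B_\ell=\frac1N\sum_i\chi\Big(\log_K\frac{\bar S_i}{\ell}\Big),\qquad
A_\ell=\frac1N\sum_i\chi\Big(\log_K\frac{\bar S_i}{\ell}\Big)\,\psi\Big(\frac{K^2S_i}{\ell}\Big)f(S_i,\ldots,S_{i+p-1}).
\ee
Lemma \ref{lem:examples} in App.~\ref{app:replace} expresses all three through local statistics.

The first proposition compares SGD with a Gaussian matrix. Let $\Xi$ be an independent centred Gaussian symmetric matrix whose covariance $\Sigma$ is that of $W^TG^W+(G^W)^TW$ at $\theta_0$. By (H1) and (H3), $1\prec\Sigma\prec1$. Let $M_0=\E\,(G^W-b^W)^T(G^W-b^W)$ at $\theta_0$, so that $\|M_0\|\prec N$.

\begin{proposition}
\label{prop:compare}
Let $\Psi$ be a local statistic of scale $(m,s)$ and complexity $K$, with $s\ge TK^8$. Let $1\le n\le J$, $0\le n'\le n/2$ and $v=(n-n')T^2$.

(a) One has
\be
\E\big|\Psi(X^{[n']})-\E_\Xi\Psi(X^{[n]}+vM_0+\sqrt v\,\Xi)\big|\le o(1)+K^C\big(\sqrt{e_1}+e_2\big),
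\ee
where
\be
e_1=\frac{v}{ms^2}\Big(\eps+\frac Ts\Big),\qquad e_2=\frac1{ms}\Big(Nv\eps+\mu\,\frac{v\sqrt{Nv}}{T}\Big).
\ee
One may always take $\mu=1$. If $Nv^{3/2}/T\le N^{-\delta/2}$, one may take $\mu=\sqrt{Nv}+NT$.

(b) If $\Xi'$ is centred Gaussian with covariance $\prec v$, then for every deterministic $V$,
\be
\E|\Psi(V+\Xi')-\Psi(V)|\le o(1)+K^C\sqrt{v/ms^2}.
\ee
\end{proposition}

The second proposition concerns Dyson Brownian motion from an arbitrary starting point. Let $Z$ be a GOE matrix with $\E Z_{ij}^2=1+\delta_{ij}$.

\begin{proposition}
\label{prop:dyson}
Let $H=V+\sqrt v\,Z$ with $V$ deterministic and symmetric. Suppose that $\|V\|$, $v^{\pm1}$, $1/s'$ and $1/\ell$ are bounded by a fixed power of $N$. The following hold uniformly.

(a) If $v\le ms^2$, $m'\ge m_*$ and $s'\le\sqrt{v/m}/\log N$, then with overwhelming probability
\be
1-U_{m',s'}(H)\le16\,[1-U_{m,s}(V)].
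\ee

(b) If $\sqrt v\ge\ell K^3$, then $\E[A_\ell(H)-\fG B_\ell(H)]\to0$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\Sigma\ge2/K$, we can split
\be
\label{eq:split}
\sqrt v\,\Xi=\Xi'+\sqrt{v/K}\,Z
\ee
in law, with $\Xi'$ Gaussian, independent of $Z$, and of covariance $\prec v$. Variances $v$ below are rounded down to multiples of $T^2$.

\emph{Step 1: the spectrum does not collapse.} Choose integers $N=m_0\ge\dots\ge m_{l_*}=m_*$ with $m_l/m_{l+1}\le N^{\delta/20}$, where $l_*$ depends only on $\delta$. Let $C_1$ exceed the exponent in Proposition \ref{prop:compare}(b), and put
\be
s_l=TN^{\delta/6}K^{-l(C_1+1)},\qquad v_l=m_ls_l^2K^{-2C_1},\qquad n_l=T^{-2}\sum_{l\le j<l_*}v_j .
\ee
For small $\kappa$ we have $s_l\ge4TN^{\delta/8}$, $n_{l+1}\le n_l/2$ and $n_0\le2N^{1+\delta/3}\le J$. We claim that $U_{m_l,s_l}(X^{[n_l]})\to1$ in probability. For $l=0$ this is trivial, since $U_{N,s}=1$.

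Assume the claim for $l$, and take $v=v_l$. Adding $vM_0$ changes $U_{m_l,s_l}$ by at most $2\|vM_0\|/m_ls_l\prec Ns_l\le N^{-5\delta/6}$. Adding $\Xi'$ changes it by $o(1)$, by Proposition \ref{prop:compare}(b). Now Eq.~(\ref{eq:split}) and Proposition \ref{prop:dyson}(a) give
\[
U_{m_{l+1},s_{l+1}}(X^{[n_l]}+vM_0+\sqrt v\,\Xi)\to1 .
\]
At the scale $(m_{l+1},s_{l+1})$, using $\sqrt{Nv}\le Ns_l$ and $\mu=1$,
\[
e_1\le K^2N^{\delta/20}(\eps+N^{-\delta/8}),\qquad
e_2\le K^CN^{\delta/20}\,Ns_l\,(1+s_l/T)\le K^CN^{-\delta/2}.
\]
Proposition \ref{prop:compare}(a) therefore yields the claim for $l+1$.

As $n_{l_*}=0$, the final matrix $X=X_{k_0}$ has $\bar S_i\ge TN^{\delta/8}$ for all but $o(N)$ indices, with probability tending to one. Also $\sum_i\bar S_i\le\|X\|\prec1$, the sum being over $m_*<i\le N-m_*$. Hence $\bar S_i\le K/N$ for all but $o(N)$ indices. It follows that
\be
\label{eq:mass}
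\sum_\ell B_\ell(X)\to1
\ee
in probability, where $\ell$ runs over the boundedly many integer powers of $K$ in $[TN^{\delta/9},K^2/N]$.

\emph{Step 2: local equilibrium.} Fix one such $\ell$, and take $v=\ell^2K^8$, $n=v/T^2$ and $n'=0$. Both $v/T$ and $Nv^{3/2}/T$ are at most $K^CN^{-2}/T\le K^CN^{-\delta}$. So $n\le J$, and we may use $\mu=\sqrt{Nv}+NT\le K^CN^{-1/2}+NT$. At all scales needed for $A_\ell$ and $B_\ell$ in Lemma \ref{lem:examples},
\[
e_1\le K^C(\eps+N^{-\delta/9}),\qquad
e_2\le K^C\Big(\eps+\frac{\mu N^{-3/2}}{T}\Big)\le K^C(\eps+N^{-\delta}+N^{-1/2}).
\]
By Proposition \ref{prop:compare}(a), used with $K^{20}$ in place of $K$ for $A_\ell$, both $A_\ell(X)$ and $B_\ell(X)$ are within $o(1)$ in $L^1$ of their Gaussian expectations. Apply Proposition \ref{prop:dyson}(b) with $V=X^{[n]}+vM_0+\Xi'$ and variance $v/K$. This gives $A_\ell(X)-\fG B_\ell(X)\to0$ in probability.

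Summing over $\ell$ and using Eq.~(\ref{eq:mass}), we find $\langle f\rangle_X\ge\sum_\ell A_\ell(X)=\fG+o(1)$. By monotone approximation this lower bound extends to every non-negative test function. Applying it to $\sup f-f$ and using $\langle1\rangle_X\le1$ gives the matching upper bound. A general $f$ is a difference of non-negative ones, and boundedness turns convergence in probability into convergence in $L^1$.
\end{proof}

\section{Applications}
\label{sec:apply}

In all three models a sample is a function of a standard Gaussian vector $z$, and one criterion gives (H1) and (H2). Write $\partial_A$ for the derivative with respect to $\theta$ in the direction $A$. Call a vector $u(\theta,z)$ with at most $CN$ components \emph{tame} if it is odd in $z$ and, in every $L^p$,
\be
\|\nabla_zu\|\prec1,\qquad|\partial_Au|\prec|A| .
\ee
The Gaussian Poincar\'e inequality $\|h-\E h\|_{L^p}\le C_p\|\nabla h\|_{L^p}$ \cite{Pisier} shows that a tame vector has projections $\prec1$ on all unit vectors. Hence $\max_i|u_i|\prec1$ and $|Au|\prec|A|$ in every $L^p$. Therefore tameness is preserved by three operations: sums, multiplication by a weight matrix or a fixed matrix of bounded norm, and componentwise application of an odd map $\mathbb R^q\to\mathbb R$ whose gradient grows at most polynomially.

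\begin{lemma}
\label{lem:tame}
Suppose that the weights have bounded norm. Suppose also that every block of $G$, and of $\partial_YG$ for $\|Y\|\le1$, is a sum of boundedly many products $uu'^T$ of tame vectors, uniformly in $\theta$ and $Y$. Then (H1) and (H2) hold.
\end{lemma}

\begin{proof}
For $P=uu'^T$, the Cauchy--Schwarz inequality gives $\|\E P\|\prec1$. The $z$-gradient of $\langle A,P\rangle=u^TAu'$ has norm at most $\|\nabla u\||Au'|+\|\nabla u'\||A^Tu|\prec|A|$. So $\langle A,P-\E P\rangle\prec|A|$ in every $L^p$, which proves (H1). It also gives
\[
\partial_Y\Var\langle A,G\rangle=2\operatorname{Cov}(\langle A,G\rangle,\langle A,\partial_YG\rangle),\qquad |\partial_Y\Var\langle A,G\rangle|\prec|A|^2,
\]
which is the bound on $\Gamma$. Finally,
\[
|\E\langle A,\partial_{A'}P\rangle|\le\E|\partial_{A'}u||Au'|+\E|A^Tu||\partial_{A'}u'|\prec|A||A'| .
\]
Applied to $G$ and to $\partial_YG$, this gives $\|Db\|\prec1$ and $\|\partial_YDb\|\prec1$.
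\end{proof}

\subsection{Deep networks}

Consider a network with widths $N_0,\ldots,N_L\le CN$,
\be
\hv_0=\xv,\qquad\av_j=W_j\hv_{j-1},\qquad\hv_j=\tanh\av_j,
\ee
and loss $\frac12|\av_L-\yv|^2$. The labels are $\yv=\yv_*(\xv)+\ev$, where $\xv$ and $\ev$ are independent standard Gaussian vectors. The teacher $\yv_*$ is any odd map with bounded Lipschitz constant, for example another tanh network with weights of bounded norm. All layers are trained together.

\begin{theorem}
\label{thm:deep}
Suppose that $N_0\ge\dots\ge N_{l-1}=N\le N_l\le\dots\le N_L$. For any fixed $C$, the set $\cR$ on which all singular values of all layers lie in $[1/C,C]$ is regular for $W_l$. In particular, if all widths are equal, Theorem \ref{thm:main} applies to every layer.
\end{theorem}

\begin{proof}
Take $r=1/2C$. The gradient has blocks $\gv_j\hv_{j-1}^T$, where
\[
\gv_L=\av_L-\yv,\qquad\gv_j=\tanh'(\av_j)\odot W_{j+1}^T\gv_{j+1}.
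\]
The vectors $\xv$ and $\yv$ are tame. The vectors $\hv_j$, $\gv_j$ and their derivatives $\partial_Y$ arise from them by the three operations above, because $\tanh'$ is even and $\tanh''$ is odd. So Lemma \ref{lem:tame} applies.

For (H3), put $\hv=\hv_{l-1}$ and ${\cal J}=\partial\av_L/\partial\hv$. Then $\langle W_lA,G^{W_l}\rangle=(\av_L-\yv)^T{\cal J}A\hv$. Conditioning on $\xv$ shows that its variance is at least $\E|{\cal J}A\hv|^2$.

Each component of $\av_j$ is an odd Lipschitz function of $\xv$. Hence, on an event $\Omega$ of probability at least $1-N^{-10}$, all components are $O(\sqrt{\log N})$, and there $\tanh'\ge e^{-C'\sqrt{\log N}}$. By the ordering of the widths, on $\Omega$ both ${\cal J}$ and $(\partial\hv/\partial\xv)^T$ are injective, with least singular value at least $N^{-o(1)}$. The complement of $\Omega$ contributes at most $N^{-2}|A|^2$ to $\E|A\hv|^2$. It thus suffices to show that $1\prec\E\phi^2$, where $\phi=u^T\hv$ and $u$ is a unit vector.

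We have just seen that $1\prec\E|\nabla\phi|^2\le C'$. The Hessian of $\phi$ is
\[
\sum_{j<l}\Big(\frac{\partial\av_j}{\partial\xv}\Big)^T\operatorname{diag}\Big(\tanh''(\av_j)\odot\frac{\partial\phi}{\partial\hv_j}\Big)\frac{\partial\av_j}{\partial\xv},
\]
which has bounded Frobenius norm. The Cauchy--Schwarz inequality in the Hermite expansion gives
\[
(\E|\nabla\phi|^2)^2\le\E\phi^2\,\big(\E|\nabla\phi|^2+\E|\nabla^2\phi|^2\big),
\]
and the claim follows.
\end{proof}

An orthogonal initialisation lies in $\cR$. So does a Gaussian one, with high probability, if consecutive widths differ by a fixed factor. By (H1) and Eq.~(\ref{eq:mart}), the weights then remain well conditioned at least while $k\alpha\le N^{-c}$, for any fixed $c>0$. At later times the theorem applies whenever they are well conditioned, which can be read off from the weights.

\subsection{Gaussian RBMs}

In the Gaussian restricted Boltzmann machine (RBM) of Ref.~\cite{ALP}, $W$ has size $N_v\times N$, and we take $N\le N_v\le CN$. The visible units $\boldsymbol\phi$ are centred Gaussian with inverse covariance ${\cal K}=\mu_0^2-\sigma_h^2WW^T$, where $\mu_0$ and $\sigma_h$ are fixed. Let the data $\boldsymbol\phi_*$ be centred Gaussian with a covariance of bounded norm. If the model is sampled exactly and independently, likelihood ascent is Eq.~(\ref{eq:SGD}) with
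\be
G=\sigma_h^2\,(\boldsymbol\phi\boldsymbol\phi^T-\boldsymbol\phi_*\boldsymbol\phi_*^T)\,W .
\ee
For any fixed $c>0$, the set on which $W^TW\ge c$ and ${\cal K}\ge c$ is regular. Indeed, $\boldsymbol\phi={\cal K}^{-1/2}z$ and $\partial_Y\boldsymbol\phi$ are tame, as one sees by differentiating the resolvent formula for ${\cal K}^{-1/2}$. So Lemma \ref{lem:tame} applies. Moreover
\be
\Var\langle WA,G\rangle\ge2\sigma_h^4\,|{\cal K}^{-1/2}WAW^T{\cal K}^{-1/2}|^2\ge c'|A|^2 .
\ee
Theorem \ref{thm:main} therefore holds on this set for every target spectrum, including the doubly degenerate one studied in Ref.~\cite{ALP}.

\subsection{Teacher-student model}

Finally take $L=1$ and $\yv=W_*\xv+\ev$ with $N\times N$ matrices, so that $G=(W\xv-\yv)\xv^T$. Let $W_*^TW_*$ have the equally spaced eigenvalues $1+i/N$, and start the student at $W_*$.

\begin{theorem}
\label{thm:TS}
Fix $\delta$ and $D$, and let $\alpha\le N^{-\delta}$.

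(a) If $TN^2(\log N)^2\to0$, then $\langle f\rangle_{X_k}\to f(1,\ldots,1)$ in probability, uniformly in $k\ge0$.

(b) If $N^{-2+\delta}\le T\le N^{-1-\delta}$, then $\langle f\rangle_{X_k}\to\fG$ in probability, uniformly in $k_0\le k\le N^D$.

(c) If $T\ge2/(N+1)$, then $\E|W_k-W_*|^2\to\infty$ as $k\to\infty$.
\end{theorem}

\begin{proof}
For a unit vector $u$, the vector $(W_k-W_*)^Tu$ has a rotation-invariant law. Let $w_k$ be the variance of one of its components. For a sum over a batch, $\E(\sum\xv\xv^T)^2=|\cB|(|\cB|+N+1)$, which gives
\be
w_{k+1}=\big[1-\alpha\,(2-\alpha-T(N+1))\big]w_k+\alpha T,\qquad w_0=0 .
\ee
This proves (c). It also gives $w_k\le T$ under the assumptions of (a).

For (a), let ${\cal H}$ be the symmetric block matrix with off-diagonal blocks $W_*$ and $W_*^T$. Let ${\cal D}$ be built in the same way from $W_k-W_*$. In the eigenbasis of ${\cal H}$, all entries of ${\cal D}$ have second moment at most $T$. Let $E$ lie at distance $c/N$ from a singular value of $W_*$, with $c$ small and fixed, and let $|{\cal H}-E|$ denote the matrix absolute value. The expected squared Frobenius norm of $|{\cal H}-E|^{-1/2}{\cal D}|{\cal H}-E|^{-1/2}$ is at most
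\[
T\,\big(\tr|{\cal H}-E|^{-1}\big)^2\le C_c\,TN^2(\log N)^2\to0 .
\]
When that norm is below one, ${\cal H}+t{\cal D}-E$ is invertible for $0\le t\le1$, so no eigenvalue crosses $E$. Each singular value thus moves by less than $c/N$ with probability tending to one, and (a) follows.

For (b), note that $b=W-W_*$. So $W_k-W_*$ is a sum of the terms $-T\xi_j$, weighted by powers of $1-\alpha$. The squared weights sum to at most $|\cB|/\alpha=1/T$. Up to the first exit from the regular set of Theorem \ref{thm:deep} with $C=2$, Eq.~(\ref{eq:mart}) gives $\|W_k-W_*\|\prec\sqrt{NT}+NT\le2N^{-\delta/2}$. Hence with overwhelming probability there is no exit before step $N^D$, and Theorem \ref{thm:main} applies.
\end{proof}

The threshold between (a) and (b) is the one known from the Rosenzweig--Porter model, in which Gaussian noise is added to a diagonal matrix \cite{LY,vSW}.

\section{Summary and outlook}
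\label{sec:con}

We have shown that mini-batch SGD produces GOE level spacings in the window (\ref{eq:window}), wherever its noise is non-degenerate and the update obeys the bounds (H1) and (H2). The architecture, the data and the coupling between layers affect the density of eigenvalues, but not the spacings. This establishes the universality predicted in Ref.~\cite{ALP} for a class of models that includes well-conditioned deep nonlinear networks. It also locates the range of $\alpha/|\cB|$ in which the prediction holds.

Several cases remain open. Condition (H3) needs at least $N(N+1)/2$ distinct samples, and it excludes nearly singular matrices, such as square matrices at Gaussian initialisation. We have not shown that a deep network stays well conditioned for long times. The borderline cases $T\approx N^{-2}$ and $T\approx N^{-1}$, learning rates of order one, momentum and adaptive optimisers are not covered. Our statistics are averaged over the spectrum, so they say nothing about edges or outliers.

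\appendix

\section{Dyson Brownian motion from an arbitrary matrix}
\label{app:dyson}

Here we prove Proposition \ref{prop:dyson}. Let $V_1\le\dots\le V_N$ be the eigenvalues of $V$, and $g_0(z)=\tr(V-z)^{-1}$. The free convolution is defined by $g=g_0(\omega)$ with $\omega=z+vg$. Its density $\rho=\im g/\pi$ has total mass $N$, and $\gamma_j$ denotes the point with mass $j$ to its left.

We use standard facts from Ref.~\cite{Biane}. For real $E$ with $\rho(E)>0$, $\omega(E)$ is the unique solution of $\omega-vg_0(\omega)=E$ in the upper half-plane, and
\be
\label{eq:biane}
\im\omega=\pi v\rho,\qquad v\sum_j|V_j-\omega|^{-2}=1 .
\ee
Each function $(V_j-\omega(z))^{-1}$ is the Stieltjes transform of a probability measure.

We also use two published theorems.

\emph{Rigidity} (Ref.~\cite{HL}, Corollary 3.2, with zero potential and after rescaling). For any polynomially bounded $V$ and $v$ and any fixed $D$, with overwhelming probability,
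\be
\label{eq:rigid}
\gamma_{j-\varphi}-N^{-D}\le x_j\le\gamma_{j+\varphi}+N^{-D}\qquad\text{for all }j .
\ee

\emph{Gap universality} (Ref.~\cite{LY}, Theorem 2.5). Let $\tilde V$ be diagonal, of size $n_1$ and polynomially bounded. Suppose that $n_1^{-1}\im\tr(\tilde V-E-iy)^{-1}$ is bounded above and below by positive constants for $|E-E_0|<a$ and $a'\le y\le10$. Suppose that $1/n_1\le a'$, $a\le n_1^{-c}$ and $n_1^ca'\le\tau\le n_1^{-c}a$. Consider $\tilde V+\sqrt{\tau/n_1}\,Z$ at a bulk index whose quantile is within $a/2$ of $E_0$. Then its gaps, multiplied by the free-convolution density at that quantile, converge to the GOE gap law. That density is of order $n_1$ (Ref.~\cite{LY}, Lemma 3.2).

\begin{proof}[Proof of Proposition \ref{prop:dyson}(a)]
Call $V_j$ good if $V_{j+m}-V_j\ge ms/2$. The number of other eigenvalues is $N_b\le2N[1-U_{m,s}(V)]$. An interval shorter than $ms/2$ contains at most $m$ good eigenvalues, and $\sqrt{vm}\le ms$. So the good eigenvalues contribute at most $C\sqrt{m/v}$ to $\im g_0(\omega)$ whenever $\im\omega\ge\sqrt{vm}$.

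Let ${\cal D}=\{\rho\ge C'\sqrt{m/v}\}$ with $C'$ large. On ${\cal D}$ we have $\im\omega\ge\sqrt{vm}$, so at least half of $\rho$ comes from the other eigenvalues. Each of these carries mass one, hence ${\cal D}$ has mass at most $2N_b$.

Suppose that $x_{i+m'}-x_i<m's'$. By Eq.~(\ref{eq:rigid}), the interval $[\gamma_{i+\varphi},\gamma_{i+m'-\varphi}]$ has length at most $2m's'$ and mass at least $m'/2$. Its mass outside ${\cal D}$ is at most $2C'm'/\log N$, so it contains mass at least $m'/4$ of ${\cal D}$. Almost every point lies in at most $m'$ such intervals. There are therefore at most $8N_b$ such indices $i$.
\end{proof}

For part (b), let $i(E)=\lceil\int_{-\infty}^E\rho\rceil$. Under the measure $\rho(E)\,dE/N$ this index is uniform on $\{1,\ldots,N\}$.

\begin{lemma}
\label{lem:dense}
There is a set $\cG$ of mass $N-o(N)$ with the following property. Uniformly for $E\in\cG$ with $\sqrt v\rho(E)\ge K$, and $i=i(E)$, the vector $\rho(E)(S_i,\ldots,S_{i+p-1})$ converges to the GOE gap law, and $\rho(E)\bar S_i\to1$ in probability.
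\end{lemma}

\begin{proof}
Rescale so that $v=1$, and let $\Lambda=(\log N)^2$.

\emph{The density is locally constant.} Put $Q(E)=\sum_j|V_j-\omega(E)|^{-1}$. On the support of $\rho$, which has polynomial length, each term is at most one. By Boole's weak-type inequality for Stieltjes transforms, each term exceeds $\lambda$ on a set of measure at most $C/\lambda$. Hence $\int Q\le CN\log N$ over the support, and $\cG=\{Q\le\Lambda\rho\}$ has mass $N-o(N)$.

Fix $E\in\cG$ with $\rho=\rho(E)\ge K$, and write $\omega=\omega(E)$ and $y=\im\omega=\pi\rho$. Terms with $|V_j-\omega|\ge\Lambda y$ contribute at most $Q/\Lambda y\le1/\pi$ to the sum in Eq.~(\ref{eq:biane}). Therefore
\[
\re[1-g_0'(\omega)]=\sum_j\frac{2y^2}{|V_j-\omega|^4}\ge\Lambda^{-2}.
\]
On the disc $|\omega'-\omega|\le y/2$ we have $|g_0''|\le16/y$ and $|g_0|\le\Lambda y$. Let $|E'-E|\le y\Lambda^{-5}$ and $1-\Lambda^{-6}\le v'\le1$. By Rouch\'e's theorem, $\omega'-v'g_0(\omega')=E'$ has a solution with $|\omega'-\omega|\le3y\Lambda^{-3}$. In this window of energies and times the density is thus $(1+o(1))\rho$, and $|g|\le\Lambda y$. The window carries mass of order $\rho^2\Lambda^{-5}\ge K^2\Lambda^{-5}$ on each side of $E$.

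Put $n=\lfloor K\rfloor$, $t=\sqrt n/\rho^2$ and $i=i(E)$. By the Burgers equation $\partial_vg=g\,\partial_zg$, the mass to the left of $E$ has time derivative $\rho\re g$. It changes by at most $C\Lambda\sqrt n$ between times $1-t$ and $1$. So at both times the quantiles $\gamma_j$ with $|j-i|\le2n$ lie in the window. By Eq.~(\ref{eq:rigid}), at both times and with overwhelming probability,
\be
\label{eq:lattice}
\rho\,(x_j-x_{j'})=(1+o(1))(j-j')+O(\varphi),\qquad|j-i|,|j'-i|\le n .
\ee
This gives $\rho\bar S_j\to1$ for $|j-i|\le n/4$.

\emph{A block decouples.} The eigenvalues obey $dx_j=\sqrt2\,dB_j+\sum_{k\ne j}dv/(x_j-x_k)$, and do not collide at positive times. Let $\tilde x_j$, $|j-i|\le n$, solve the same system restricted to these $n_1=2n+1$ particles. Use the same Brownian motions, and start from $x_j$ at time $1-t$. We use the monotonicity of gaps, as in Ref.~\cite{Tsai}. The drift of $S_j$ is
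\[
\frac2{S_j}-\sum_{k\ne j,j+1}\frac{S_j}{(x_{j+1}-x_k)(x_j-x_k)} .
\]
It increases with the other gaps, and increases strictly when particles are removed. The difference $\tilde S_j-S_j$ is differentiable in time. Its derivative is positive whenever it vanishes while all other differences are non-negative. Hence $\tilde S_j\ge S_j$ throughout.

At time $1$ the $\tilde x_j$ are distributed as the eigenvalues of $\operatorname{diag}(x_j(1-t))+\sqrt t\,Z$, with $Z$ of size $n_1$. By Weyl's inequality the width of the block grows by at most $C\sqrt{tn}=Cn^{3/4}/\rho$, with overwhelming probability. Comparing with Eq.~(\ref{eq:lattice}),
\be
\label{eq:decouple}
\rho\sum_j|\tilde S_j-S_j|=\rho\sum_j(\tilde S_j-S_j)=o(n).
\ee

\emph{The block equilibrates.} Condition on time $1-t$, centre the block at $x_i$ and multiply it by $\rho/n_1$. It becomes $\tilde V+\sqrt{\tau/n_1}\,Z$ with $\tau=\sqrt n/n_1$. By Eq.~(\ref{eq:lattice}), the eigenvalues of $\tilde V$ have density $(1+o(1))n_1$ on $[-0.4,0.4]$, down to the scale $a'=n_1^{-3/4}$. The theorem of Landon and Yau thus applies with $a=n_1^{-1/10}$ at every $|E_0|\le1/4$. This covers $|j-i|\le n/4$, since free convolution moves quantiles by at most $2\sqrt\tau$.

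At such a quantile the subordination point is within $O(\sqrt\tau)$ of the quantile and has imaginary part of order $\tau\gg a'$. The free-convolution density there is therefore $(1+o(1))n_1$. So $\rho(\tilde S_j,\ldots,\tilde S_{j+p-1})$ converges to the GOE gap law. By Eq.~(\ref{eq:decouple}), the same holds for the true gaps, for all but $o(n)$ of the indices $|j-i|\le n/4$.

All these index neighbourhoods have the same size, and their union can be covered by a subfamily with overlap at most two. The exceptional indices thus number $o(N)$ in total. We remove the corresponding energies from $\cG$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dyson}(b)]
Write the sums in $A_\ell$ and $B_\ell$ as integrals against $\rho(E)\,dE/N$, and discard the complement of $\cG$.

First let $\sqrt v\rho(E)\ge K$. By Lemma \ref{lem:dense} we can replace $\bar S_i$ by $1/\rho(E)$ inside $\chi$. Where this factor is non-zero we have $1/\rho\ge\ell/K$, so the factor $\psi$ tends to one in probability. The mean of $f$ tends to $\fG$. These energies contribute $o(1)$ to $\E[A_\ell-\fG B_\ell]$.

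At the remaining energies $\rho<1/\ell K^2$, and only indices with $\bar S_i\le\ell K$ contribute. Divide the indices into groups of $\lfloor m_*/2\rfloor$ consecutive ones. By Eq.~(\ref{eq:rigid}), a group containing such an index spans quantiles of total length at most $3m_*\ell K$. The relevant energies therefore have Lebesgue measure $O(N\ell K)$, and mass $O(N/K)$.
\end{proof}

\section{Replacing the noise}
\label{app:replace}

\begin{lemma}
\label{lem:examples}
$U_{m,s}$ is within $O(K^{-1/3})$ of a local statistic of scale $(m,s)$ and complexity $K$. Up to $O(m_*/N)$, $B_\ell$ is an integral of $U_{2m_*,t}$ over $\ell/K\le t\le\ell K$, with a weight of bounded total variation. $A_\ell$ is a local statistic of scale $(1,\ell K^2)$ and complexity $K^{20}$.
\end{lemma}

\begin{proof}
Count the highest $m$ eigenvalues in $(E,E+\eta]$ and integrate over $E$. This gives $U_{m,s}=(Ns)^{-1}\int\min(\nu_E(1),1)\,dE$. Smooth the minimum near $1$ on a scale of order $K^{-1/3}$, and use $(Ns)^{-1}\int\nu_E(1)\,dE=1$.

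For $B_\ell$, let $u(y)=\chi(\log_K(y/\ell))$. Then $u(y)=-\int tu''(t)\min(1,y/t)\,dt$ and $\int t|u''|\,dt\le C$.

For $A_\ell$, let $h_i$ be the summand, and put $\eta=\ell K^2$ and $\ell_1=\ell/K^2$. Let $w$ be a smooth probability density supported in $(0,1)$. Since $h_i=0$ unless $S_i\ge\ell_1$,
\[
\sum_ih_i=\int\frac{dE}{\ell_1}\,w\Big(\frac{E-x_i}{\ell_1}\Big)h_i\Big|_{i=\cN_H(E)} .
\]
The integrand depends on the distances $|x_{i+j}-E|$ for $j\in\{-m_*,0,1,\ldots,p,m_*\}$. Truncating them at $\eta$ has no effect, because $\chi$ vanishes if any of them is $\eta$ or more. For $j\ge1$ let $r_j$ be a smooth step from $0$ at $j-1$ to $1$ at $j$. Then
\[
\min\Big(1,\frac{x_{i+j}-E}{\eta}\Big)=1-\int_0^1r_j(\nu_E(y))\,dy,\qquad
\min\Big(1,\frac{E-x_{i+1-j}}{\eta}\Big)=1-\int_{-1}^0r_j(-\nu_E(y))\,dy .
\]
This has the form (\ref{eq:Psi}). The prefactor and each derivative of $F$ cost at most $C\eta/\ell_1=CK^4$.
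\end{proof}

From Eq.~(\ref{eq:Psi}) and the Hoffman--Wielandt inequality, any local statistic satisfies
\be
\label{eq:lip}
|\Psi|\le CK^2,\qquad
|\Psi(H)-\Psi(H')|\le\frac{CK^2}{N\eta}\sum_i|x_i-x_i'|\le\frac{CK^2|H-H'|}{\eta\sqrt N}.
\ee
Let $|\Delta|_H$ denote the largest absolute value of an entry of $\Delta$ in a chosen eigenbasis of $H$. The next lemma needs no information on the eigenvalues or eigenvectors of $H$. This is what allows us to work without a local law for SGD.

\begin{lemma}
\label{lem:smooth}
There is a smooth $\tilde\Psi$ with $|\tilde\Psi-\Psi|\le C\log N/K$ and the following property. If $|\Delta|_H\le e\le s/K^7$, then for $0\le t\le1$ and $j=1,2,3$,
\be
\label{eq:deriv}
|\partial_t^j\tilde\Psi(H+t\Delta)|\le\frac{K^C}{m}\Big(\frac es\Big)^j .
\ee
\end{lemma}

\begin{proof}
Let $g_t(z)=\tr(H+t\Delta-z)^{-1}$, and let $Q_t(z)$ be the sum of $|x-z|^{-1}$ over the eigenvalues $x$ of $H+t\Delta$. Put $\eta_0=\eta/K^3$. To define $\tilde\Psi$, replace $\cN_H$ in Eq.~(\ref{eq:Psi}) by
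\[
\tilde\cN_H(E)=\sum_i\Big(\frac12+\frac1\pi\arctan\frac{E-x_i}{\eta_0}\Big),
\]
and multiply the integrand by the cutoff $1-\psi\big(sQ(E+i\eta)/K^3\big)$.

The first change alters $\int\nu_E(y)\,dE$ in $L^1$ by at most $CN\eta_0\log N/m$. It thus alters $\Psi$ by at most $C\log N/K$. For the second, note that for every matrix
\be
\label{eq:weak}
\operatorname{Leb}\{E:Q(E+i\eta)\ge K^3/s\}\le CNs\log N/K^3 .
\ee
Indeed, eigenvalues further than $2Ns/K^3$ from $E$ contribute at most $K^3/2s$, and Markov's inequality applies to the others. So the cutoff costs at most $C\log N/K^2$.

Now expand the resolvent in the eigenbasis of $H$. The term of order $k$ in $g_t$ is at most $e^kQ_0^{k-1}\im g_0/\im z$. Hence, if $eQ_0(z)\le1/4$,
\be
\label{eq:gder}
|\partial_t^jg_t(z)|\le Ce^jQ_0(z)^{j-1}\,\frac{\im g_0(z)}{\im z}\le\frac{C\,(eQ_0(z))^j}{\im z}.
\ee
We have the identity $Q_t(E+i\eta)=\frac2\pi\int_\eta^\infty\im g_t(E+iy)\,(y^2-\eta^2)^{-1/2}dy$, and $Q_0(E+iy)$ decreases in $y$. It follows that
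\be
\label{eq:Qder}
|\partial_t^jQ_t(E+i\eta)|\le C\,(eQ_0(E+i\eta))^j/\eta .
\ee

Suppose that $Q_0(E+i\eta)>4K^3/s$. Choose $\eta'>\eta$ with $Q_0(E+i\eta')=4K^3/s$. By Eq.~(\ref{eq:Qder}) at $\eta'$, we have $Q_t(E+i\eta)\ge Q_t(E+i\eta')\ge3K^3/s$. The cutoff then vanishes for all $t\in[0,1]$.

At all other $E$ we have $Q_0(E'+i\eta_0)\le CK^6/s$ for $|E'-E|\le\eta$. Put $\beta(E)=\tilde\cN_H(E+\eta)-\tilde\cN_H(E-\eta)$. Then $\beta\le C\eta Q_0(E+i\eta)\le CK^3m$ at these energies, and $\int\beta\,dE=2N\eta$ over the real line. Since $\tilde\cN'(E')=\im g(E'+i\eta_0)/\pi$, Eq.~(\ref{eq:gder}) gives
\[
|\partial_t^j\tilde\nu_E(y)|\le K^C(e/s)^j\beta(E)/m^2 .
\]
The derivatives of $F$ obey the same bound. Integration against $dE/Ns$ gives Eq.~(\ref{eq:deriv}) for the terms in which the cutoff is not differentiated. By Eq.~(\ref{eq:Qder}), the other terms are at most $K^C(e/s)^j/m$. They are supported on the set in Eq.~(\ref{eq:weak}) for $H+t\Delta$, so they obey Eq.~(\ref{eq:deriv}) as well.
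\end{proof}

\begin{lemma}
\label{lem:lindeberg}
Let $s\ge TK^8$, and let $H_0$ be deterministic. Let $\Delta_1,\ldots,\Delta_n$ be polynomially many symmetric martingale differences, and $v=nT^2$. Suppose that the conditional $L^p$ norms of $u^T\Delta_ju'$ are $\prec T$, for all unit vectors $u,u'$ and each $p$. Put $H_n=H_0+\sum_j\Delta_j$.

(a) Then $\E|\Psi(H_n)-\Psi(H_0)|\le o(1)+K^C\sqrt{v/ms^2}$.

(b) Suppose also that $\Delta_j=\Delta_j'+\Delta_j''$ is a sum of martingale differences. Suppose that the above norms are $\prec\eps T$ for $\Delta_j''$, and that the conditional covariance of $\Delta_j'$ differs from $T^2\Sigma$ by $\prec\eps T^2$ in operator norm. Then
\[
\E|\Psi(H_n)-\E\Psi(H_0+\sqrt v\,\Xi)|\le o(1)+K^C\sqrt{e_1}.
\]
\end{lemma}

\begin{proof}
For a constant $|a|\le CK^2$, the function ${\cal P}=(\tilde\Psi-a)^2$ is bounded by $K^C$ and also satisfies Eq.~(\ref{eq:deriv}). Let $H$ be independent of $\Delta_j$ given the past. By a union bound over entries, $|\Delta_j|_H\prec T$ in every $L^p$. In particular $|\Delta_j|_H\le KT$ with overwhelming probability. Taylor's formula then gives, with $\E_j$ the conditional mean,
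\be
\label{eq:taylor}
\E_j{\cal P}(H+\Delta_j)={\cal P}(H)+\tfrac12\E_jD^2{\cal P}(H)[\Delta_j,\Delta_j]+O\Big(\frac{K^CT^3}{ms^3}+N^{-D}\Big).
\ee
By Eq.~(\ref{eq:deriv}) at $t=0$, homogeneity and polarisation,
\be
\label{eq:hess}
|D^2{\cal P}(H)[\Delta,\hat\Delta]|\le K^C|\Delta|_H|\hat\Delta|_H/ms^2 .
\ee
For (a), take $a=\tilde\Psi(H_0)$ and sum Eq.~(\ref{eq:taylor}) over $j$.

For (b), replace the $\Delta_j$ one at a time, starting from the last, by independent copies of $T\Xi$. At step $j$, take $H$ to be $H_{j-1}$ plus the later Gaussian increments. By Eq.~(\ref{eq:hess}), the second-order terms that contain $\Delta_j''$ are at most $K^C\eps T^2/ms^2$.

The remaining second-order terms differ by the pairing of $D^2{\cal P}$ with an operator of norm $\prec\eps T^2$. Its positive and negative parts are covariances of Gaussian matrices with $\E|\cdot|_H^2\prec\eps T^2$. So Eq.~(\ref{eq:hess}) gives the same bound for them. Summing over $j$,
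\[
|\E{\cal P}(H_n)-\E{\cal P}(H_0+\sqrt v\,\Xi)|\le K^Ce_1+o(1).
\]
Take $a=\E\Psi(H_0+\sqrt v\,\Xi)$. By Eq.~(\ref{eq:lip}) and the Gaussian Poincar\'e inequality, the variance of $\Psi(H_0+\sqrt v\,\Xi)$ is at most $K^Cv/N\eta^2\le K^Ce_1$. This proves (b).
\end{proof}

Proposition \ref{prop:compare}(b) follows from part (a), on writing $\Xi'$ as a sum of $v/T^2$ independent identically distributed Gaussian matrices.

\section{Linearisation of the learning dynamics}
\label{app:linear}

It remains to prove Proposition \ref{prop:compare}(a). Let $P_j$ be polynomially many predictable linear maps with $\|P_j\|\le w_j\le2$, where the $w_j$ are deterministic. Then
\be
\label{eq:mart}
\Big|\sum_jP_j\xi_j\Big|\prec N\Big(\sum_jw_j^2\Big)^{1/2},\qquad
\Big\|\sum_jP_j\xi_j\Big\|\prec\Big(N\sum_jw_j^2\Big)^{1/2}+N .
\ee
The first bound is Burkholder's inequality applied to each entry. For the second, (H1) gives $\|P_j\xi_j\|\prec N$, and the conditional means of $(P_j\xi_j)(P_j\xi_j)^T$ and $(P_j\xi_j)^T(P_j\xi_j)$ have norm $\prec Nw_j^2$. The bound is then the matrix Freedman inequality \cite{Tropp}, after truncating the increments.

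Summing Eq.~(\ref{eq:sample}), we find for all $n$ and $j$ that
\[
\|\vartheta_j^{[n]}-\theta_0\|\prec JT+T\sqrt{NJ}+NT\prec\eps^2 .
\]
So with overwhelming probability all trajectories stay in the ball of radius $\eps$, as asserted in Sec.~\ref{sec:reduce}.

Condition on the first $J-n$ samples. This fixes $\bar\vartheta_j=\vartheta_j^{[n]}$, which we may assume stays within $\eps/2$ of $\theta_0$. Let $y_j=\vartheta_j^{[n']}-\bar\vartheta_j$. Let $d_j$ solve the linearised recursion
\be
d_{j+1}=d_j-T\,Db(\bar\vartheta_{\pi(j)})\,d_{\pi(j)}-T\xi_j\,\mathbf 1\{J-n\le j<J-n'\},
\ee
with $d_j=0$ for $j\le J-n$. Then $d_j=-T\sum_iP_{ji}\xi_i$, where the $P_{ji}$ are fixed by the conditioning. Gronwall's inequality and (H2) give $\|P_{ji}-1\|\prec nT\le2\eps^2$. Together with Eq.~(\ref{eq:mart}) they also give
\[
|y_j|\prec N\sqrt v,\qquad\|d_j\|\prec\sqrt{Nv}+NT .
\]

By (H2), the error made in linearising $b$ has Frobenius norm $\prec\|y_{\pi(j)}\||y_{\pi(j)}|$. Since $nT\le2v/T$ and $\|y_j\|\le1$, the quantity $R=\max_j|y_j-d_j|$ satisfies
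\be
R\prec\frac vT\,N\sqrt v\,\min\big(1,\sqrt{Nv}+NT+R\big).
\ee
If $Nv^{3/2}/T\le N^{-\delta/2}$, the term $R$ on the right can be absorbed. Hence $R\prec\mu Nv^{3/2}/T$ for both choices of $\mu$.

For $J-n\le j<J-n'$ put $\zeta_j=-T(P_{Jj}\xi_j)^W$ and $Y_j=\bar\vartheta_J^W+\sum_{i<j}\zeta_i$, and let $Y=Y_{J-n'}$. We have shown that $|X^{[n']}-Y^TY|\prec R$. Telescoping gives
\be
\label{eq:telescope}
Y^TY=X^{[n]}+\sum_j\E_j\zeta_j^T\zeta_j+\sum_j\Delta_j,\qquad
\Delta_j=Y_j^T\zeta_j+\zeta_j^TY_j+\zeta_j^T\zeta_j-\E_j\zeta_j^T\zeta_j .
\ee
By (H2), the conditional covariance of $P_{Jj}\xi_j$ differs from $\Gamma(\theta_0)$ by $\prec\eps$. The first sum in Eq.~(\ref{eq:telescope}) therefore differs from $vM_0$ by $\prec Nv\eps$ in operator norm. By Eq.~(\ref{eq:lip}), this error and $R$ together change $\Psi$ by at most $K^Ce_2$.

Let $W^0$ be the block $W$ of $\theta_0$. Eq.~(\ref{eq:mart}) gives $\|Y_j-W^0\|\prec\eps^2$. In the definition of $\Delta_j$ we may thus replace $Y_j$ by $W^0$ whenever $\|Y_j-W^0\|>\eps$. Split
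\[
\Delta_j'=-T\big[(W^0)^T\xi_j^W+(\xi_j^W)^TW^0\big],\qquad\Delta_j''=\Delta_j-\Delta_j' .
\]
The conditional covariance of $\Delta_j'$ differs from $T^2\Sigma$ by $\prec\eps T^2$. The terms of $\Delta_j''$ that are linear in $\xi_j$ contain a factor $Y_j-W^0$ or $P_{Jj}-1$, so their matrix elements are $\prec\eps T$ in every $L^p$. The quadratic terms satisfy
\[
|u^T\zeta_j^T\zeta_ju'|\le|\zeta_ju||\zeta_ju'|\prec NT^2\le\eps T .
\]
Lemma \ref{lem:lindeberg}(b) now applies with $H_0=X^{[n]}+vM_0$. This completes the proof of Proposition \ref{prop:compare}. \hfill$\square$

\end{document}
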